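\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Federated Minimax Optimization\\ under Heavy-Tailed Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized and orthonormalized updates allow federated minimax methods to tolerate gradient noise that has only a finite $s$-th moment, $s\in(1,2]$. For nonconvex--PL problems, Zhang and Gao obtained the rate $O(1/(TNp)^{\frac{s-1}{2s}})$ for two such methods, Fed-NSGDA-M and FedMuon-DA, with $N$ clients, $p$ local steps and $T$ rounds. We give one elementary proof of both results. Its main step is to measure the momentum error by the smoothed norm $\sqrt{\lambda^2+\|\cdot\|^2}$, which obeys a one-step recursion even when the variance is infinite. The proof consists of three short lemmas and uses no martingale moment inequality or imported result on PL functions. We also make explicit how large $T$ must be for this rate to hold, and show that the condition cannot be removed.
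\end{abstract}

\section{Introduction}
This paper concerns the federated minimax problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^{d_x}}\max_{y\in\mathbb{R}^{d_y}} f(x,y)\triangleq\frac1N\sum_{n=1}^N f^{(n)}(x,y),
\end{equation}
in which client $n$ can only sample stochastic gradients of its loss $f^{(n)}$. The objective may be nonconvex in $x$ and obeys the Polyak--{\L}ojasiewicz (PL) inequality in $y$. The gradient noise may have infinite variance, and the losses of different clients may be arbitrarily far apart.

\citet{zg} introduced Fed-NSGDA-M and FedMuon-DA for this setting and proved convergence with linear speedup. Their analysis of the first method has seven lemmas. It derives separate descent estimates for the primal value and the dual gap, compares each local direction with that of the server momentum, and bounds the resulting consensus error. It also expands the momentum error over the whole history of the run in order to apply a martingale inequality of \citet{liu}. Two facts about PL functions are taken from \citet{karimi} and \citet{nouiehed}. Six more lemmas adapt the argument to Muon.

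With finite variance there is no need to expand the momentum error, since its mean square satisfies a one-step recursion. With heavy tails that mean square can be infinite. We therefore ask: \textbf{can the heavy-tailed theorem still be proved by summing one-step inequalities?}

\subsection{Our Contributions}
\begin{itemize}
\item We show that it can. A smoothed norm of the momentum error satisfies a one-step recursion, which replaces both the expansion over the history and the martingale inequality.
\item We apply one descent inequality directly to the local momenta. No consensus error arises, and normalization and Muon are covered together. The two PL facts that we need are proved in a few lines, so the argument is self-contained.
\item We show that the rate of \citet{zg} holds once $T=\Omega((Np)^{2s-1})$. Their proof uses this condition implicitly. A separate example shows that it is necessary for $p\ge2$.
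\end{itemize}

\section{Related Work}
\subsection{Heavy-Tailed Noises}
\citet{cutkosky} analyzed normalized SGD with momentum under bounded variance, and Eq.~(\ref{eq:align}) below is a form of their basic inequality. \citet{hubler} and \citet{liu} showed that normalization handles heavy tails without clipping. The usual way to bound the momentum error is to unroll it and apply a vector martingale inequality, as in \citet{liu} and, more recently, \citet{wang}. Our substitute is built from classical parts. The smoothed norm is the pseudo-Huber function \citep{charbonnier}, also familiar as a Lyapunov function for heavy-tailed processes. Adding centered increments one at a time is the standard route to inequalities like that of \citet{vbe}. We have not seen these parts combined into a recursion for the momentum error.

\subsection{Muon}
Muon is due to \citet{jordan}. \citet{pethick} and \citet{kovalev} treat it and normalized SGD as one method under different norms, and we borrow this view. For federated minimization, it was analyzed by \citet{takezawa} under bounded variance, and by \citet{zgmuon} under heavy tails and bounded heterogeneity. \citet{takezawa} also show that averaging orthonormalized directions creates a bias on heterogeneous data. The bias in our Appendix~\ref{app:lower} comes from skewed noise, as in the counterexample for signSGD of \citet{ef}.

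\subsection{Federated Minimax Optimization}
\citet{sharma} studied local descent ascent with momentum under bounded variance. The methods considered here combine control variates \citep{scaffold}, momentum \citep{cheng} and normalization, as \citet{yan} did for minimization. Potentials that add a multiple of the dual gap to the primal value appear in \citet{yang20,yang22} and in \citet{zg}, and ours belongs to this family. Recently, \citet{zhu} obtained the optimal dependence on the accuracy for heavy-tailed nonconvex--strongly-concave problems on a single machine. That setting has neither local steps nor a general PL dual. We know of no earlier proof of the theorems below other than the original one.

\section{Algorithm}
\subsection{Assumptions}
Write $z=(x,y)$ and $\Phi(x)=\max_y f(x,y)$. The hypotheses are those of \citet{zg}.

\begin{assumption}\label{as:smooth}
(\textbf{Smoothness}) Every $\nabla f^{(n)}$ is $L$-Lipschitz.
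\end{assumption}

\begin{assumption}\label{as:pl}
(\textbf{PL condition}) The maximum defining $\Phi(x)$ is always attained, and for some $\mu>0$ we have $\|\nabla_y f(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ at every $(x,y)$.
\end{assumption}

\begin{assumption}\label{as:noise}
(\textbf{Heavy-Tailed Noises}) For some $s\in(1,2]$ and $\sigma>0$, and all $n$ and $z$, the noise $\delta=\nabla f^{(n)}(z;\xi)-\nabla f^{(n)}(z)$ satisfies $\E\delta=0$ and $\E\|\delta\|^s\le\sigma^s$.
\end{assumption}

As in the original analysis, samples are drawn independently and $\Phi^*=\inf\Phi$ is finite. We take $\kappa=L/\mu\ge1$, which is automatic unless $f$ is independent of $y$.

\paragraph{Notation.} The variables may be vectors or matrices, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We put $M=Np$, and $\sum_{n,i}$ runs over the $M$ pairs with $1\le n\le N$ and $0\le i<p$.

\subsection{Fed-NSGDA-M and FedMuon-DA}
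Both methods are instances of Algorithm~\ref{alg}, with a direction map $D$ such that, for some $\rho\ge1$,
\begin{equation}\label{eq:D}
\|D(u)\|\le\rho,\qquad \ip{u}{D(u)}\ge\|u\|.
\end{equation}
Fed-NSGDA-M uses $D(u)=u/\|u\|$, so $\rho=1$. FedMuon-DA acts on matrices with $n_x$ and $n_y$ columns and uses $D(u)=PQ^\top$, where $u=P\Sigma Q^\top$ is the compact singular value decomposition. Then $\ip{u}{D(u)}=\operatorname{tr}\Sigma\ge\|u\|$ and $\|D(u)\|^2=\operatorname{rank}u$, so we may take $\rho=\sqrt{\max\{n_x,n_y\}}$. In both cases $D(0)=0$.

\begin{algorithm}[ht]
\caption{The methods of \citet{zg}, written with a direction map $D$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z_0$, learning rates $\gamma_x,\gamma_y,\eta_x,\eta_y>0$, momentum parameters $\beta_x,\beta_y\in(0,1]$.
\FOR{$t=0,\dots,T-1$}
\FOR{each client $n$, starting from $z^{(n)}_{t,0}=z_t$, and $i=0,\dots,p-1$}
\STATE $(G^{(n)}_{t,i},H^{(n)}_{t,i})=\nabla f^{(n)}(z^{(n)}_{t,i};\xi^{(n)}_{t,i})$
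\STATE $u^{(n)}_{t,i}=(1-\beta_x)u_{t-1}+\beta_x(G^{(n)}_{t,i}-g^{(n)}_{x,t-1}+g_{x,t-1})$
\STATE $v^{(n)}_{t,i}=(1-\beta_y)v_{t-1}+\beta_y(H^{(n)}_{t,i}-g^{(n)}_{y,t-1}+g_{y,t-1})$
\STATE $x^{(n)}_{t,i+1}=x^{(n)}_{t,i}-\eta_xD(u^{(n)}_{t,i})$, \quad $y^{(n)}_{t,i+1}=y^{(n)}_{t,i}+\eta_yD(v^{(n)}_{t,i})$
\ENDFOR
\STATE $(g^{(n)}_{x,t},g^{(n)}_{y,t})=\frac1p\sum_i(G^{(n)}_{t,i},H^{(n)}_{t,i})$, \quad $(g_{x,t},g_{y,t})=\frac1N\sum_n(g^{(n)}_{x,t},g^{(n)}_{y,t})$
\STATE $x_{t+1}=x_t+\frac{\gamma_x}{\eta_xM}\sum_n(x^{(n)}_{t,p}-x_t)$, \quad $y_{t+1}=y_t+\frac{\gamma_y}{\eta_yM}\sum_n(y^{(n)}_{t,p}-y_t)$
\STATE $u_t=(1-\beta_x)u_{t-1}+\beta_xg_{x,t}$, \quad $v_t=(1-\beta_y)v_{t-1}+\beta_yg_{y,t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The original description leaves the values at $t=-1$ unspecified. We compute the control variates in a round $-1$ whose queries are all made at $z_0$, and set $u_{-1}=g_{x,-1}$ and $v_{-1}=g_{y,-1}$. Other choices give the same rate (Remark~\ref{rem:init}).

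Steps 6 and 9 show that
\begin{equation}\label{eq:step}
z_{t+1}-z_t=\frac1M\sum_{n,i}\bigl(-\gamma_xD(u^{(n)}_{t,i}),\ \gamma_yD(v^{(n)}_{t,i})\bigr).
\end{equation}
Since $D$ is bounded, every run satisfies
\begin{equation}\label{eq:move}
\|z_{t+1}-z_t\|\le\Gamma\triangleq\rho(\gamma_x+\gamma_y),\qquad
\|z^{(n)}_{t,i}-z_t\|\le R\triangleq\rho p(\eta_x+\eta_y).
\end{equation}

\section{Convergence Analysis}
Our auxiliary function is
\[
V(x,y)=2\Phi(x)-f(x,y)\ \ge\ \Phi^*,
\]
and we put $\Delta=V(z_0)-\Phi^*$. The hyperparameters are
\begin{equation}\label{eq:params}
\begin{gathered}
\gamma_x=\Theta\Bigl(\frac{(Np)^{1/4}}{\kappa T^{3/4}}\Bigr),\qquad
6\rho\kappa\gamma_x\le\gamma_y=O(\kappa\gamma_x),\\
\beta_x,\beta_y=\Theta\Bigl(\sqrt{\frac{Np}{T}}\Bigr),\qquad
\eta_x,\eta_y=O\Bigl(\frac1{p\sqrt T}\Bigr).
\end{gathered}
\end{equation}
These are the orders chosen by \citet{zg}; we write $\Theta$ where their proof, like ours, uses the order in both directions. Hidden constants below depend only on $L$, $\Delta$, $\rho$ and the constants in Eq.~(\ref{eq:params}).

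\subsection{Convergence Rate of Fed-NSGDA-M}
\begin{theorem}[{\citealp[Theorem 1]{zg}}]\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:noise}, Fed-NSGDA-M with the hyperparameters in Eq.~(\ref{eq:params}) and $\rho=1$ satisfies
\begin{equation}\label{eq:three}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(x_t)\|
=O\Bigl(\frac{\kappa}{(TNp)^{1/4}}+\frac{\kappa\sigma}{(TNp)^{\frac{s-1}{2s}}}+\kappa\sigma\sqrt{\frac{Np}{T}}\Bigr).
\end{equation}
In particular, once $T=\Omega((Np)^{2s-1})$,
\begin{equation}\label{eq:two}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(x_t)\|
=O\Bigl(\frac{\kappa}{(TNp)^{1/4}}+\frac{\kappa\sigma}{(TNp)^{\frac{s-1}{2s}}}\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
(\textbf{Number of rounds}) The original theorem displays Eq.~(\ref{eq:two}) without a condition on $T$. Its proof contains the last term of Eq.~(\ref{eq:three}), written as $O(\kappa\beta\sigma)$, and drops it in the final substitution. Proposition~\ref{prop:lower} shows that, for $p\ge2$, Eq.~(\ref{eq:two}) is false when $(Np)^{2s-1}/T\to\infty$. The condition is thus required by the statement, whichever proof is used.
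\end{remark}

\begin{remark}
(\textbf{Communication complexity}) Since $2s-1\le3$, the original choice $Np=\Theta(T^{1/3})$ is allowed for every $s$. For fixed $\sigma$, it gives accuracy $\epsilon$ after $T=O((\kappa/\epsilon)^{\frac{3s}{2(s-1)}})$ rounds. The original ratio $\gamma_y=10\kappa\gamma_x$ is allowed too, and no hyperparameter depends on $s$ or $\sigma$.
\end{remark}

\paragraph{Sketch of the Proof of Theorem~\ref{thm:main}.}
We sum two one-step inequalities. The first says that each pair of local directions in Eq.~(\ref{eq:step}) decreases $V$, up to the distance between the local momenta and $\nabla f(z_t)$ (Lemma~\ref{lem:descent}). The second controls that distance (Lemma~\ref{lem:error}). For the error $e_t=u_{t-1}-\nabla_xf(z_t)$ and the function $\psi(a)=\sqrt{\lambda^2+\|a\|^2}$, it reads
\[
\E\psi(e_{t+1})\le(1-\beta_x)\E\psi(e_t)
+\underbrace{\beta_x\lambda}_{\text{smoothing}}
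+\underbrace{2M\lambda^{1-s}(\beta_x\sigma/M)^s}_{\text{noise}}
+\underbrace{L\Gamma+\beta_xLR}_{\text{movement}}.
\]
The smoothing and noise terms balance at $\lambda=\sigma(\beta_x/M)^{1-1/s}$, and $\kappa\lambda$ is the heavy-tailed term of the rate. Appendix~\ref{app:proof} gives the complete proof.

\subsection{Convergence Rate of FedMuon-DA}
\begin{theorem}[{\citealp[Theorem 2]{zg}}]\label{thm:muon}
Theorem~\ref{thm:main} also holds for FedMuon-DA, with $\rho=\sqrt{\max\{n_x,n_y\}}$.
\end{theorem}
As in the original result, the matrix dimensions count as constants. Here they also enter the ratio $\gamma_y/\gamma_x$. No further argument is needed, because the proof uses $D$ only through Eq.~(\ref{eq:D}).

\section{Conclusion}
The guarantees for Fed-NSGDA-M and FedMuon-DA follow from two telescoping sums, one for $2\Phi-f$ and one for a smoothed norm of the momentum error. The tail index enters through the scalar inequality $\min\{r,r^2\}\le r^s$.

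\appendix
\section{Appendix: Normalized and Muon Updates}\label{app:proof}

The first lemma is known, with slightly better constants \citep{karimi,nouiehed}. We include a direct proof that does not estimate any distance to the set of maximizers.

\begin{lemma}\label{lem:phi}
Under Assumptions~\ref{as:smooth} and~\ref{as:pl}, $\Phi$ is differentiable, and for all $x,y,h$,
\[
\Phi(x+h)\le\Phi(x)+\ip{\nabla\Phi(x)}{h}+\kappa L\|h\|^2,\qquad
\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le2\kappa\|\nabla_yf(x,y)\|.
\]
\end{lemma}

\begin{proof}
Let $y^*$ maximize $f(x,\cdot)$. Since $\nabla_yf(x,y^*)=0$, the PL condition and smoothness give
\[
0\le\Phi(x+h)-f(x+h,y^*)\le\frac{\|\nabla_yf(x+h,y^*)\|^2}{2\mu}\le\frac{\kappa L}{2}\|h\|^2 .
\]
Hence $\nabla\Phi(x)$ exists and equals $\nabla_xf(x,y^*)$, and the first inequality follows from the $L$-smoothness of $f(\cdot,y^*)$. Now let $q=\nabla\Phi(x)-\nabla_xf(x,y)$. By the first inequality, smoothness and the PL condition,
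\[
0\le\Phi(x+h)-f(x+h,y)\le\frac{\|\nabla_yf(x,y)\|^2}{2\mu}+\ip{q}{h}+2\kappa L\|h\|^2 .
\]
Taking $h=-q/(4\kappa L)$ gives $\|q\|^2\le4\kappa^2\|\nabla_yf(x,y)\|^2$.
\end{proof}

Define the mean errors of the local momenta by
\[
\mathcal{E}_x=\frac1{TM}\sum_{t=0}^{T-1}\sum_{n,i}\E\|u^{(n)}_{t,i}-\nabla_xf(z_t)\|,\qquad
\mathcal{E}_y=\frac1{TM}\sum_{t=0}^{T-1}\sum_{n,i}\E\|v^{(n)}_{t,i}-\nabla_yf(z_t)\|.
\]

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:smooth} and~\ref{as:pl}, if $\gamma_y\ge6\rho\kappa\gamma_x$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(x_t)\|\le\frac{\Delta}{\gamma_xT}+\frac{L\Gamma^2}{\gamma_x}+2\rho\Bigl(\mathcal{E}_x+\frac{\gamma_y}{\gamma_x}\mathcal{E}_y\Bigr).
\]
\end{lemma}

\begin{proof}
We have $2\kappa L(\rho\gamma_x)^2+\frac L2\Gamma^2\le L\Gamma^2$. So Lemma~\ref{lem:phi} and the smoothness of $f$ give
\begin{equation}\label{eq:V}
V(z_{t+1})\le V(z_t)+\ip{\nabla V(z_t)}{z_{t+1}-z_t}+L\Gamma^2 .
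\end{equation}
By Eq.~(\ref{eq:D}), any $u$ and $w$ satisfy
\begin{equation}\label{eq:align}
\ip{w}{D(u)}\ge\|u\|-\rho\|u-w\|\ge\|w\|-2\rho\|u-w\|.
\end{equation}
Evaluate all gradients at $z_t$ and put $q=\nabla\Phi-\nabla_xf$. Then $\nabla V=(\nabla_xf+2q,\,-\nabla_yf)$ and $\|\nabla_xf\|\ge\|\nabla\Phi\|-\|q\|$. Using Eq.~(\ref{eq:align}) with $w=\nabla_xf$ and with $w=\nabla_yf$, we get for any $u,v$
\begin{align*}
\ip{\nabla_xV}{-\gamma_xD(u)}&\le-\gamma_x\|\nabla\Phi\|+3\rho\gamma_x\|q\|+2\rho\gamma_x\|u-\nabla_xf\|,\\
\ip{\nabla_yV}{\gamma_yD(v)}&\le-\gamma_y\|\nabla_yf\|+2\rho\gamma_y\|v-\nabla_yf\|.
\end{align*}
Add the two lines. Lemma~\ref{lem:phi} gives $3\rho\gamma_x\|q\|\le\gamma_y\|\nabla_yf\|$, so these two terms can be dropped. By Eq.~(\ref{eq:step}), averaging over $(u,v)=(u^{(n)}_{t,i},v^{(n)}_{t,i})$ bounds the inner product in Eq.~(\ref{eq:V}). Sum over $t$, use $V(z_T)\ge\Phi^*$, take expectations and divide by $\gamma_xT$.
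\end{proof}

\begin{lemma}\label{lem:error}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, with $\beta=\beta_x$,
\[
\mathcal{E}_x\le\frac{\sigma}{\beta T}+3\sigma\Bigl(\frac{\beta}{M}\Bigr)^{1-1/s}+3\beta\sigma+4L\Bigl(\frac{\Gamma}{\beta}+R\Bigr).
\]
The same bound holds for $\mathcal{E}_y$ with $\beta=\beta_y$.
\end{lemma}

\begin{proof}
The two momenta follow the same rules, so we treat $x$ and write $F=\nabla_xf$ and $F^{(n)}=\nabla_xf^{(n)}$.

\emph{The smoothed norm.} Let $\lambda=\sigma(\beta/M)^{1-1/s}$ and $\psi(a)=\sqrt{\lambda^2+\|a\|^2}$. This function is convex and $1$-Lipschitz, is at least $\|a\|$, and has minimum $\psi(0)=\lambda$. It satisfies
\begin{equation}\label{eq:psi}
\psi(a+b)-\psi(a)-\frac{\ip{a}{b}}{\psi(a)}\le\min\Bigl\{2\|b\|,\frac{\|b\|^2}{2\lambda}\Bigr\}\le2\lambda^{1-s}\|b\|^s .
\end{equation}
Indeed, the bound $2\|b\|$ follows from the Lipschitz property and $\|a\|\le\psi(a)$. The quadratic bound follows by expanding the right side of $\psi(a+b)\le\frac{\psi(a)^2+\psi(a+b)^2}{2\psi(a)}$. The last step uses $\min\{r,r^2\}\le r^s$ with $r=\|b\|/\lambda$.

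\emph{The recursion.} Let $e_t=u_{t-1}-F(z_t)$ and $\delta^{(n)}_{t,i}=G^{(n)}_{t,i}-F^{(n)}(z^{(n)}_{t,i})$. Steps 8 and 10 give
\[
e_{t+1}=(1-\beta)e_t+\frac{\beta}{M}\sum_{n,i}\delta^{(n)}_{t,i}
+\Bigl[F(z_t)-F(z_{t+1})+\frac{\beta}{M}\sum_{n,i}\bigl(F^{(n)}(z^{(n)}_{t,i})-F^{(n)}(z_t)\bigr)\Bigr].
\]
By Eq.~(\ref{eq:move}), deleting the bracket changes $\psi(e_{t+1})$ by at most $L\Gamma+\beta LR$. Now add the $M$ vectors $b=\beta\delta^{(n)}_{t,i}/M$ to $(1-\beta)e_t$ one at a time, in order of increasing $i$ with ties broken by $n$. At each addition, the current sum $a$ and the query point $z^{(n)}_{t,i}$ depend only on earlier samples, so the linear term in Eq.~(\ref{eq:psi}) has mean zero. The additions therefore raise $\E\psi$ by at most $2M\lambda^{1-s}(\beta\sigma/M)^s=2\beta\lambda$ in total. Convexity gives $\psi((1-\beta)e_t)\le(1-\beta)\psi(e_t)+\beta\lambda$, and so
\[
\E\psi(e_{t+1})\le(1-\beta)\E\psi(e_t)+3\beta\lambda+L\Gamma+\beta LR .
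\]
Sum over $t$ and divide by $\beta T$. Since $\psi(e_0)-\psi(e_T)\le\|e_0\|$ and $\E\|e_0\|\le\sigma$, we get
\begin{equation}\label{eq:server}
\frac1T\sum_{t=0}^{T-1}\E\|e_t\|\le\frac{\sigma}{\beta T}+3\lambda+L\Bigl(\frac{\Gamma}{\beta}+R\Bigr).
\end{equation}

\emph{The local momenta.} Step 4 can be written as
\begin{equation}\label{eq:local}
\begin{split}
u^{(n)}_{t,i}-F(z_t)=(1-\beta)e_t&+\beta\bigl[G^{(n)}_{t,i}-F^{(n)}(z_t)\bigr]\\
&-\beta\bigl[g^{(n)}_{x,t-1}-F^{(n)}(z_t)\bigr]+\beta\bigl[g_{x,t-1}-F(z_t)\bigr].
\end{split}
\end{equation}
Each bracket is an average of terms $G^{(m)}_{k,j}-F^{(m)}(z_t)$ with $k\in\{t-1,t\}$. Their query points lie within $\Gamma+R$ of $z_t$, so each bracket has expected norm at most $\sigma+L(\Gamma+R)$. Thus $\mathcal{E}_x$ exceeds the right side of Eq.~(\ref{eq:server}) by at most $3\beta(\sigma+L\Gamma+LR)$. As $\beta\le1$, the lemma follows.
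\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:muon}}
\begin{proof}
Put $\theta=(TM)^{-1/4}\le1$ and let $\beta$ be $\beta_x$ or $\beta_y$. In Eq.~(\ref{eq:params}), $\beta\le1$ forces $M=O(T)$, so $T^{-1/2}=O(\theta)$. Therefore
\[
\frac1{\gamma_xT}=O(\kappa\theta),\qquad
\frac{\Gamma}{\gamma_x}=O(\kappa),\qquad
\Gamma\le\frac{\Gamma}{\beta}=O(\theta),\qquad
R=O(\theta),\qquad
\frac1{\beta T},\ \frac{\beta}{M}=O(\theta^2).
\]
Lemma~\ref{lem:error} now bounds $\mathcal{E}_x$ and $\mathcal{E}_y$ by $O(\theta+\sigma\theta^{2(1-1/s)}+\sigma\sqrt{M/T})$, and Lemma~\ref{lem:descent} gives Eq.~(\ref{eq:three}). Eq.~(\ref{eq:two}) follows from the identity
\begin{equation}\label{eq:ratio}
\sqrt{M/T}=(M^{2s-1}/T)^{\frac1{2s}}\,(TM)^{-\frac{s-1}{2s}}.\qedhere
\end{equation}
\end{proof}

\begin{remark}\label{rem:init}
(\textbf{Initialization}) Suppose instead that $u_{-1}$ and the $g^{(n)}_{x,-1}$ are fixed, for example at zero, and that $g_{x,-1}$ is the mean of the latter. Let $B$ bound their distances from $F(z_0)$ and $F^{(n)}(z_0)$, respectively. Only the estimates for $e_0$ and for two brackets of Eq.~(\ref{eq:local}) at $t=0$ change. This adds at most $3B/(\beta T)=O(B\theta^2)$ to Lemma~\ref{lem:error}. One may also use $\beta=1$ in round $0$, so that $u_0=g_{x,0}$ as in the original proof. Then $\E\|e_1\|\le\sigma+L(\Gamma+R)$, the local errors in round $0$ are at most three times this bound in expectation, and summing the recursion from $t=1$ gives the same rate. The same applies to $y$.
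\end{remark}

\section{Appendix: Necessity of the Condition on $T$}\label{app:lower}
This section is not used in the proof of the theorems.

\begin{proposition}\label{prop:lower}
There is an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:noise} for every $s\in(1,2]$, with $L=\mu=\sigma=1$, on which Fed-NSGDA-M with $p,T\ge2$ and the hyperparameters in Eq.~(\ref{eq:params}) satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(x_t)\|\ge c\sqrt{M/T}-C(TM)^{-1/4}.
\]
Here $c,C>0$ depend only on the constants in Eq.~(\ref{eq:params}). By Eq.~(\ref{eq:ratio}), the bound in Eq.~(\ref{eq:two}) therefore fails when $M^{2s-1}/T\to\infty$.
\end{proposition}

\begin{proof}
Let $x,y\in\mathbb{R}$, $z_0=0$ and $f^{(n)}(x,y;\xi)=\frac12(x^2-y^2)+(\xi-1)x$, where $\xi$ is exponential with mean $1$. The noise has variance $1$, so the assumptions hold. Also $\nabla\Phi(x)=x$, and $D$ is the sign function.

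Write $\beta=\beta_x$, let $\bar\xi_t$ be the mean of the $M$ samples of round $t$, and put $W^{(n)}_{t,i}=\xi^{(n)}_{t,i}-\frac1p\sum_j\xi^{(n)}_{t-1,j}$. Eq.~(\ref{eq:local}) gives
\[
|u^{(n)}_{t,i}-\beta W^{(n)}_{t,i}|\le S_t\triangleq|x_t|+|e_t|+\beta|\bar\xi_{t-1}-1|+3(\Gamma+R).
\]
Let $S=\frac1T\sum_{t<T}\E S_t$. By Eq.~(\ref{eq:server}) with $s=2$, and since $\E|\bar\xi_t-1|\le M^{-1/2}$, we have $S\le\frac1T\sum_{t<T}\E|x_t|+O(\theta)$. It remains to show that $S=\Omega(\beta)$.

For every real $a$ we have $\Pr(\xi\ge a)\le e^{-a}$. Conditioning on round $t-1$ and using $\E e^{-\xi/p}=(1+1/p)^{-1}$, we get
\[
\Pr(W^{(n)}_{t,i}\ge-0.1)\le e^{0.1}(1+1/p)^{-p}\le\tfrac49e^{0.1}<0.495 .
\]
If $u^{(n)}_{t,i}\ge0$, then $W^{(n)}_{t,i}\ge-0.1$ or $S_t\ge0.1\beta$. Markov's inequality gives $\Pr(u^{(n)}_{t,i}\ge0)\le0.495+10\,\E S_t/\beta$. By Eq.~(\ref{eq:step}),
\[
\E[x_{t+1}-x_t]\ge\gamma_x\bigl(0.01-20\,\E S_t/\beta\bigr).
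\]
At least $T/3$ integers lie in $[T/2,T-1]$, so one of them, $\tau$, satisfies $\E|x_\tau|\le3S$. Summing over $t<\tau$ yields
\[
3S\ge\E x_\tau\ge\gamma_xT\bigl(0.005-20S/\beta\bigr).
\]
Since $\gamma_xT=\Omega(1)$ and $\beta\le1$, this forces $S=\Omega(\beta)$.
\end{proof}

\end{document}
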